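# On the Complexity of the Global Optima of Adversarial Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial representation learning trains an encoder to help a predictor of a target attribute and to hinder an adversary that seeks a sensitive attribute. When the predictor and the adversary are linear, an eigendecomposition gives the global optimum. We determine how closely the global optimum can be computed when all three players are unrestricted. For classification with the cross-entropy loss and weight $\lambda$ on the adversary, the answer is

$$
\Delta(\lambda)=(2\lambda-1)\ln\frac{\lambda}{2\lambda-1}\quad(\lambda>\tfrac12),\qquad \Delta(\lambda)=0\quad(\lambda\le\tfrac12).
$$

One convex program and an explicit encoder come within $\Delta(\lambda)+\varepsilon$ of the global optimum, for any number of classes. The function $\Delta$ stays below $0.24$ nat. For every $\lambda\in(1/2,1)$, locating the optimum to within $\Delta(\lambda)-\varepsilon$ is NP-hard. Under exact invariance, the corresponding threshold on the target loss is one nat. The squared loss has no such threshold. There, accuracy $\varepsilon$ on $n$ samples is attainable in time $n^{O(1/\varepsilon)}$, and this exponent is optimal under the Gap Exponential Time Hypothesis.

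## 1. Introduction

Adversarial representation learning (ARL) is a standard way to remove a sensitive attribute from a representation [5, 6]. It has three players. An encoder maps the input $x$ to a code $z$, a predictor estimates a target $y$ from $z$, and an adversary estimates a sensitive attribute $s$ from $z$. The encoder minimizes the predictor's loss minus a multiple of the adversary's loss.

Sadeghi, Yu and Boddeti [1] asked how much of the difficulty of ARL comes from the expressiveness of the players, and how much from the optimizer. They found the global optimum in closed form for a linear predictor and a linear adversary, and they noted that their analysis does not cover deep networks. This leaves three questions about unrestricted players.

– Can an efficient method provably approach the global optimum?

– Can the distance from a trained encoder to that optimum be certified?

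– If a gap remains, could a better optimizer close it?

We answer all three for the two losses in common use.

**Contributions:** Our main result concerns the cross-entropy loss, with which deep ARL models are usually trained. We give a convex relaxation of ARL over all randomized encoders, and a rounding that loses at most $\Delta(\lambda)+\varepsilon$ (Theorem 4). We then prove that no polynomial-time algorithm does better unless P = NP (Theorem 5). The two bounds agree at every $\lambda$. In particular, ARL passes from trivial to NP-hard as soon as the adversary carries more weight than the predictor.

For the squared loss of [1], we approximate the gap between the spectral value and the unrestricted optimum within a factor $1+\varepsilon$, in time $n^{O(1/\varepsilon)}$ (Theorem 3). We show that this exponent is necessary under Gap-ETH (Theorem 7). The same upper and lower bounds hold for Wasserstein barycenters.

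**Notation:** Logarithms are natural. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. $\mathrm{Exp}(\kappa)$ is the exponential law of rate $\kappa$, and $[h]=\{1,\dots,h\}$. For a random vector, $\mathrm{Var}$ is the trace of its covariance. We use the Donsker–Varadhan inequality

$$
\mathbb E_P\ln f\le \mathrm{KL}(P\|Q)+\ln\mathbb E_Q f\qquad(f\ge0).\tag{1}
$$

All proofs are in the appendix.

## 2. Prior Work

**Adversarial Representation Learning:** The spectral solution of [1] was extended in [2], with a kernel measure of dependence in place of the adversary. Obliviator [3] targets non-linear adversaries by an iterative procedure. Zhao et al. [4] study unrestricted players. They obtain a spectral bound for regression and an inner bound on the feasible region for binary classification. These works do not determine how well the unrestricted optimum can be computed.

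**Privacy and Channel Simulation:** Cross-entropy ARL is a version of the privacy funnel [7] in which the encoder has access to both attributes. Zamani et al. [9] bound this trade-off using the strong functional representation lemma of Li and El Gamal [8]. The gap in that approach grows like $\ln(1+I(s;y))$.

Our encoder modifies the exponential race behind that lemma. The case of exact invariance is one-shot channel simulation, for which bounds within an additive constant are known [10], including the constant of one nat [11]. We do not claim that upper bound as new. The relaxation, the sharp rounding for $\lambda<1$ and the matching hardness results are, to our knowledge, new.

**Approximation and Hardness:** With the squared loss and exact invariance, ARL is a Wasserstein barycenter problem [12]. Altschuler and Boix-Adserà [13] proved that problem NP-hard, and their result excludes running times polynomial in $1/\varepsilon$. It leaves open a running time $f(\varepsilon)\,\mathrm{poly}(n)$, which Theorem 7 excludes. The sampling idea in Theorem 3 is standard in clustering and signaling [14, 15].

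Our reductions use Feige's covering gadget [16]. Cardinal et al. [17] used it to obtain a one-nat threshold for minimum entropy set cover. That problem asks for one good cover, whereas an encoder must split a prescribed distribution into good posteriors. We bridge this difference with a zero-knowledge proof system, an idea used for the chromatic and domatic numbers in [18, 19]. Our masking of clauses is in the style of [20].

## 3. Adversarial Representation Learning

### 3.1 Problem Setting

The data are $n$ samples $(x_i,y_i,s_i)$ with distinct inputs $x_i$, each of probability $1/n$. An encoder is any randomized map from $x$ to a code $z$. Let $J_y(z)$ and $J_s(z)$ be the least expected losses attainable by arbitrary measurable functions of $z$. For a fixed rational $\lambda\in(0,1)$, the objective of [1] is

$$
L_\lambda(z)=(1-\lambda)J_y(z)-\lambda J_s(z),\qquad L^*_\lambda=\inf_z L_\lambda(z).\tag{2}
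$$

### 3.2 The Cross-Entropy Case

Let $y$ have $p$ classes and $s$ have $q$ classes. Then $J_y=H(y|z)$ and $J_s=H(s|z)$. Both labels are functions of $x$, so an encoder may be taken to act on the pair $(s,y)$. The problem therefore depends only on the table

$$
P(s,c)=w(s)P_s(c),
$$

where $w$ is the law of $s$ and $P_s$ is the law of $y$ given $s$. The results thus apply equally to any population whose labels are determined by the input, which is the classification setting of [4].

Put $\Lambda=\lambda/(1-\lambda)$ and

$$
F(z)=H(y|z)+\Lambda I(s;z).
$$

Then $L_\lambda=(1-\lambda)F-\lambda H(s)$. If $\lambda\le1/2$, the code $z=y$ is optimal, because

$$
F(z)\ge\Lambda\big(I(s;y|z)+I(s;z)\big)\ge\Lambda I(s;y)=F(y).\tag{3}
$$

For the rest of this subsection, $\Lambda>1$.

#### 3.2.1 Optimization Problem

The objective is not convex in the encoder. We relax it by recording only the true class and the probability that the predictor assigns to that class.

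Fix $\varepsilon\in(0,1)$. Let $\mathcal M$ be the grid $1,(1+\varepsilon)^{-1},(1+\varepsilon)^{-2},\dots$, stopped at its first point that is at most $\varepsilon/p$. A *type* is a pair $\tau=(c,m)\in\mathcal T=[p]\times\mathcal M$, and $m_\tau$ denotes its second entry.

The variables are a vector $\nu\in[0,1]^{\mathcal T}$ and, for each $s$, two probability vectors $W_s,A_s$ on $\mathcal T$. The program is

$$
\begin{aligned}
\min\quad &G=\sum_s w(s)\Big[\sum_\tau W_s(\tau)\ln\frac1{m_\tau}+\Lambda\,\mathrm{KL}(W_s\|A_s)\Big]\\
\text{s.t.}\quad&\sum_m W_s(c,m)=P_s(c),\qquad A_s(\tau)\le\nu(\tau),\qquad\sum_\tau m_\tau\nu(\tau)\le1+2\varepsilon .
\end{aligned}\tag{4}
$$

It is convex and has polynomial size. The vector $W_s$ represents the law of the type within group $s$. The vector $A_s$ represents what that law would be if the code were drawn without regard to $s$.

**Lemma 1.** *The minimum $G^*$ of (4) satisfies $G^*\le F(z)$ for every encoder.*

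#### 3.2.2 Learning

Take a feasible point of (4) with finite objective $G$, and discard the types with $\nu(\tau)=0$. Fix $\kappa\ge1$. On an input with labels $(s,y)$, the encoder proceeds as follows.

1. Draw a type $\tau$ from $W_s$, conditioned on having class $y$.
2. Independently draw $t\sim\mathrm{Exp}(\kappa)$, and $\xi_\sigma\sim\mathrm{Exp}(1)$ for each type $\sigma$.
3. Output the vector with coordinates

$$
z_\sigma=A_s(\sigma)\,t+\mathbf 1\{\sigma\ne\tau\}\,\xi_\sigma.\tag{5}
$$

The true type is marked by a small coordinate. Increasing $\kappa$ makes this mark easier to read, at the price of more leakage.

**Theorem 2.** *With $\kappa=\Lambda/(\Lambda-1)$, the encoder (5) satisfies*

$$
F(z)\le G+(\Lambda-1)\ln\frac{\Lambda}{\Lambda-1}+2\varepsilon .
$$

The predictor used in the proof is a softmax of an affine function of $z$, summed over the types of each class. The adversary is arbitrary.

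### 3.3 The Squared-Loss Case

Now let $y_i\in\mathbb R^p$ and $s_i\in\mathbb R^q$, with centered label matrices $\tilde{\mathbf Y}$ and $\tilde{\mathbf S}$. Here $J_y=\mathbb E\|y-\mathbb E[y|z]\|^2$, and likewise for $J_s$. Set

$$
\mathbf B=\lambda\tilde{\mathbf S}^T\tilde{\mathbf S}-(1-\lambda)\tilde{\mathbf Y}^T\tilde{\mathbf Y}.
$$

Write $\mathbf B=\mathbf V^T\mathbf V-\mathbf U^T\mathbf U$, where the two terms are the positive and negative spectral parts of $\mathbf B$. For a linear predictor, a linear adversary and an encoder with a strictly positive definite kernel, the optimum found in [1] is

$$
L^{\rm lin}_\lambda=(1-\lambda)\mathrm{Var}(y)-\lambda\mathrm{Var}(s)-\tfrac1n\|\mathbf U\|_F^2 .
$$

To treat unrestricted players, we use tuples $\mathbf j\in[n]^k$ of samples as codes. Such an encoder is a nonnegative array $\Gamma(i,\mathbf j)$ with row sums $1/n$. Let $u_i$ and $v_i$ be the columns of $\mathbf U$ and $\mathbf V$, and define

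$$
\mathrm{cost}_{\mathbf U}(\Gamma)=\sum_{i,\mathbf j}\Gamma(i,\mathbf j)\Big\|u_i-\frac1k\sum_{l=1}^ku_{j_l}\Big\|^2,\qquad
\mathrm{leak}_{\mathbf V}(\Gamma)=\sum_{\mathbf j}\frac{\|\sum_i\Gamma(i,\mathbf j)v_i\|^2}{\sum_i\Gamma(i,\mathbf j)},
$$

with $0/0=0$. The first function is linear and the second is convex.

**Theorem 3.** *Any minimizer $\Gamma$ of $\mathrm{cost}_{\mathbf U}+\mathrm{leak}_{\mathbf V}$ satisfies*

$$
0\le L_\lambda^*-L^{\rm lin}_\lambda\le L_\lambda(\Gamma)-L_\lambda^{\rm lin}\le(1+\tfrac1k)\,(L_\lambda^*-L_\lambda^{\rm lin}).
$$

*For $\alpha\le\mathrm{Var}(s)$, minimize $\mathrm{cost}_{\tilde{\mathbf Y}}$ subject to $\mathrm{leak}_{\tilde{\mathbf S}}\le\mathrm{Var}(s)-\alpha$. The resulting encoder has $J_s\ge\alpha$, and its target loss is at most $1+1/k$ times that of any encoder with $J_s\ge\alpha$.*

Both are second-order cone programs in the $n^{k+1}$ entries of $\Gamma$. They can be solved to $b$ bits of accuracy in time polynomial in $n^k$, $b$ and the input length [21].

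## 4. Analytical Bounds

Lemma 1 and Theorem 2 enclose the cross-entropy optimum in an interval whose length does not depend on the data. For exact invariance, define

$$
H^\perp=\inf\{H(y|z): z\text{ independent of }s\}.
$$

**Theorem 4.** *For the cross-entropy loss, the following can be computed in time polynomial in the size of the table and in $1/\varepsilon$.*

*(a) A number $\underline L$ and an encoder $z$ such that*

$$
\underline L\le L_\lambda^*\le L_\lambda(z)\le\underline L+\Delta(\lambda)+\varepsilon .
$$

*(b) A number $\underline H$ and an encoder $z$ independent of $s$ such that*

$$
\underline H\le H^\perp\le H(y|z)\le\underline H+1+\varepsilon .
$$

Comparing the objective of any other encoder with $\underline L$ gives its distance from the global optimum, up to $\Delta(\lambda)+\varepsilon$.

## 5. Computational Complexity

Neither interval in Theorem 4 can be shortened.

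**Theorem 5.** *Fix $\lambda\in(1/2,1)$ and $0<\varepsilon<\Delta(\lambda)$. For the cross-entropy loss, it is NP-hard to compute an interval of length $\Delta(\lambda)-\varepsilon$ that contains $L^*_\lambda$. It is also NP-hard to compute an interval of length $1-\varepsilon$ that contains $H^\perp$.*

Unless P = NP, this excludes a better guarantee for any polynomial-time method that returns an encoder whose objective can be evaluated efficiently.

The proof rests on the next lemma. For a target class $c$, let $R_c=\{s:P(s,c)>0\}$.

**Lemma 6.** *Fix $\eta\in(0,1)$. A polynomial-time reduction maps a Boolean formula to a sample with categorical labels and an integer $k$, such that $w(R_c)=1/k$ for every $c$ and the following hold.*

*(i) If the formula is satisfiable, some encoder is independent of $s$ and makes every posterior of $y$ uniform on $k$ classes.*

*(ii) Otherwise, every set $C$ of target classes satisfies*

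$$
w\Big(\bigcup_{c\in C}R_c\Big)\le1-e^{-|C|/k}+\eta .
$$

The main difficulty is (i). The good posteriors must average to a table that the reduction writes down without knowing a satisfying assignment. We arrange this by masking the assignment, so that each local check sees a uniform distribution.

The same masking gives the lower bound for the squared loss. Gap-ETH is stated in Appendix B.

**Theorem 7.** *Assume Gap-ETH. There is $c_1>0$ such that, for every sufficiently small $\varepsilon$, no algorithm performs either of the following squared-loss tasks in time $O(n^{c_1/\varepsilon})$.*

*(a) Given one-hot labels, estimate $J^\perp=\inf\{J_y:J_s=\mathrm{Var}(s)\}$ to within $\varepsilon$.*

*(b) For a fixed $\lambda\in(0,1)$, estimate $L^*_\lambda$ to within $\varepsilon\,(L^*_\lambda-L^{\rm lin}_\lambda)$.*

Since $J^\perp\le1$, part (a) also excludes a $(1+\varepsilon)$-approximation. For one-hot $s$, the quantity $J^\perp$ is the optimal value of the squared 2-Wasserstein barycenter problem for the laws of $y$ given $s$ [12]. Theorems 3 and 7 therefore show that, under Gap-ETH, a $(1+\varepsilon)$-approximate barycenter takes time $n^{\Theta(1/\varepsilon)}$ when the dimension is unrestricted.

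## 6. Concluding Remarks

Removing the linearity assumption of [1] has a computational price that can be stated exactly. For cross-entropy it is an additive error of $\Delta(\lambda)$. For the squared loss it is a running time of $n^{\Theta(1/\varepsilon)}$.

Our encoders are randomized, and the cross-entropy guarantee assumes that the input determines both labels. The hardness results are worst-case statements in which the number of classes grows. We report no experiments. The approximability of cross-entropy ARL with noisy labels is left open.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

Fix an encoder and let $\pi_c(z)=\Pr(y=c\,|\,z)$. Let $m_c(z)$ be the smallest grid point that is at least $\pi_c(z)$. Then $m_c\le(1+\varepsilon)\pi_c+\varepsilon/p$, so $\sum_cm_c(z)\le1+2\varepsilon$.

Let $K_s(\cdot|z)$ be an everywhere defined version of the law of $y$ given $(s,z)$. Define the variables of (4) as follows.

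- $W_s$ is the law of $(y,m_y(z))$ when $z\sim P_{z|s}$ and $y\sim K_s(\cdot|z)$.
- $A_s$ is the law of $(y,m_y(z))$ when $z\sim P_z$ and $y\sim K_s(\cdot|z)$.
- $\nu(c,m)=P_z\{m_c(z)=m\}$.

The class marginal of $W_s$ is $P_s$. The type $(c,m)$ can occur only if $m_c(z)=m$, so $A_s\le\nu$. Also

$$
\sum_\tau m_\tau\nu(\tau)=\mathbb E\sum_cm_c(z)\le1+2\varepsilon .
$$

The point is therefore feasible.

The first part of its objective is $\mathbb E\ln(1/m_y(z))\le H(y|z)$. By data processing, $\mathrm{KL}(W_s\|A_s)\le\mathrm{KL}(P_{z|s}\|P_z)$, and the right side averages to $I(s;z)$. Hence $G\le F(z)$. ∎

### A.2 Proof of Theorem 2

Let $Q$ be the law of independent $\mathrm{Exp}(1)$ coordinates indexed by the types, and put $D=\mathrm{KL}(P_z\|Q)$. We bound the leakage and the target loss for any $\kappa\ge1$.

*Leakage.* Fix $s$ and draw $z\sim Q$. Let $t$ be the minimum of $z_\sigma/A_s(\sigma)$ over the types with $A_s(\sigma)>0$, and let $\tau$ be the minimizer. For $\sigma\ne\tau$, put $\xi_\sigma=z_\sigma-A_s(\sigma)t$. Since $A_s$ sums to one, a change of variables shows that $(\tau,t,\xi)$ has density

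$$
A_s(\tau)\,e^{-t}\prod_{\sigma\ne\tau}e^{-\xi_\sigma}.
$$

Thus formula (5) produces the law $Q$ when $\tau\sim A_s$ and $t\sim\mathrm{Exp}(1)$.

Given $s$, the actual encoder applies the same formula with $\tau\sim W_s$ and $t\sim\mathrm{Exp}(\kappa)$. Data processing gives

$$
\mathrm{KL}(P_{z|s}\|Q)\le\mathrm{KL}(W_s\|A_s)+\ln\kappa-1+\frac1\kappa .
$$

The left side averages to $I(s;z)+D$. So $D$ is finite, and

$$
I(s;z)\le\sum_sw(s)\,\mathrm{KL}(W_s\|A_s)+\ln\kappa-1+\frac1\kappa-D.\tag{6}
$$

*Target loss.* Define

$$
g_\sigma(z)=\kappa\, m_\sigma\exp\big(-\kappa z_\sigma/\nu(\sigma)\big),\qquad g(z)=\sum_\sigma g_\sigma(z).
$$

Let the predictor assign to class $c$ the sum of $g_\sigma/g$ over the types of class $c$. The true class receives probability at least $g_\tau/g$. Therefore

$$
H(y|z)\le\mathbb E[-\ln g_\tau(z)]+\mathbb E\ln g(z).
$$

Since $z_\tau=A_s(\tau)t\le\nu(\tau)t$ and $\kappa\,\mathbb Et=1$, the first term is at most $\mathbb E\ln(1/m_\tau)-\ln\kappa+1$.

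For the second term,

$$
\mathbb E_Q\,g_\sigma\le\kappa m_\sigma\int_0^\infty e^{-\kappa u/\nu(\sigma)}du=m_\sigma\nu(\sigma).
$$

Hence $\mathbb E_Q\,g\le1+2\varepsilon$, and (1) gives $\mathbb E\ln g\le D+2\varepsilon$. Altogether,

$$
H(y|z)\le\mathbb E\ln\frac1{m_\tau}+1-\ln\kappa+D+2\varepsilon.\tag{7}
$$

*Combining the bounds.* Add $\Lambda$ times (6) to (7). For $\kappa=\Lambda/(\Lambda-1)$ we have $\Lambda(1/\kappa-1)=-1$, so

$$
F(z)\le G+(\Lambda-1)\ln\kappa-(\Lambda-1)D+2\varepsilon .
$$

The claim follows because $D\ge0$ and $\Lambda>1$. ∎

### A.3 Proof of Theorem 3

Let $i$ be the random sample index and let $\pi\in\mathbb R^n$ be its posterior given $z$. The law of total variance gives

$$
L_\lambda(z)=(1-\lambda)\mathrm{Var}(y)-\lambda\mathrm{Var}(s)+\mathbb E\,\pi^T\mathbf B\pi .
$$

Now $\mathbf U\pi=\mathbb E[u_i|z]$, $\mathbf V\pi=\mathbb E[v_i|z]$ and $\|\mathbf U\|_F^2/n=\mathbb E\|u_i\|^2$. Therefore

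$$
L_\lambda(z)-L_\lambda^{\rm lin}=\mathbb E\big\|u_i-\mathbb E[u_i|z]\big\|^2+\mathbb E\big\|\mathbb E[v_i|z]\big\|^2\ge0.\tag{8}
$$

For an encoder $\Gamma$, the first term is at most $\mathrm{cost}_{\mathbf U}(\Gamma)$ and the second equals $\mathrm{leak}_{\mathbf V}(\Gamma)$.

Conversely, take any encoder $z$. Given $z$, draw $j_1,\dots,j_k$ from $\pi$, independently of each other and of $i$. Let $\Gamma$ be the law of $(i,\mathbf j)$. The $k+1$ indices are conditionally independent and identically distributed, so

$$
\mathrm{cost}_{\mathbf U}(\Gamma)=(1+\tfrac1k)\,\mathbb E\big\|u_i-\mathbb E[u_i|z]\big\|^2 .
$$

The tuple $\mathbf j$ is generated from $z$ alone, so Jensen's inequality gives $\mathrm{leak}_{\mathbf V}(\Gamma)\le\mathbb E\|\mathbb E[v_i|z]\|^2$. Taking the infimum over $z$ proves the first claim.

For the second claim, apply the same comparisons to $\tilde{\mathbf Y}$ and $\tilde{\mathbf S}$, and use $J_s(\Gamma)=\mathrm{Var}(s)-\mathrm{leak}_{\tilde{\mathbf S}}(\Gamma)$. ∎

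### A.4 Proof of Theorem 4

(a) The case $\lambda\le1/2$ is (3), so let $\lambda>1/2$. For fixed $A$, the log-sum inequality shows that the optimal $W_s(c,m)$ is proportional to $m^{1/\Lambda}A_s(c,m)$ within each class. Program (4) becomes the minimization of

$$
\Lambda\sum_{s,c}P(s,c)\ln\frac{P_s(c)}{\sum_mm^{1/\Lambda}A_s(c,m)}
$$

over a polytope in $(A,\nu)$.

The point $A_s=\nu\equiv1/|\mathcal T|$ is feasible. Mixing it in with weight $\varepsilon$ raises the objective by at most $-\Lambda\ln(1-\varepsilon)$. We may thus impose $A_s\ge\varepsilon/|\mathcal T|$, which gives the objective a polynomial Lipschitz constant. The ellipsoid method [21] then finds a feasible point with $G\le G^*+O(\varepsilon)$.

Apply Lemma 1 and Theorem 2, and note that

$$
(1-\lambda)(\Lambda-1)\ln\frac\Lambda{\Lambda-1}=\Delta(\lambda).
$$

Rescaling $\varepsilon$ gives (a).

(b) Add the constraints $W_s=A_s$ to (4), which makes it a linear program. If $z$ is independent of $s$, the point built in A.1 satisfies these constraints. The optimum $\underline H$ is therefore at most $H^\perp$.

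Run (5) on an optimal solution with $\kappa=1$. By (6), $I(s;z)=D=0$. By (7), $H(y|z)\le\underline H+1+2\varepsilon$. Rescaling $\varepsilon$ again absorbs the factor two and the numerical error. ∎

## Appendix B. Proofs of the Lower Bounds

We use two theorems and one hypothesis.

**PCP theorem** ([22], in the bounded-occurrence form of [16]). Consider 3-CNF formulas with $N$ clauses, three distinct variables per clause, and at most $d$ occurrences of each variable. For some constants $d\ge4$ and $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas (YES) from those in which every assignment violates at least $\delta_0N$ clauses (NO).

**Parallel repetition** [23]. Suppose a two-player one-round game has value at most $1-\gamma$, where $\gamma>0$. Its $\ell$-fold repetition has value at most $(1-\gamma')^\ell$, where $\gamma'>0$ depends only on $\gamma$ and on the sizes of the answer sets.

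**Gap-ETH** ([24, 25], in bounded-occurrence form). For some constants $d\ge4$ and $\delta_0,c_0>0$, the problem above cannot be solved in time $O(2^{c_0N})$.

### B.1 Masking a Formula

Identify $\mathbb F_2^3$ with the additive group of the field $\mathbb F_8$. For a bit vector $a$ indexed by the variables, let $a_{[j]}\in\mathbb F_8$ be its restriction to clause $j$. Let $f_j\in\mathbb F_8$ be the unique assignment that violates clause $j$.

Introduce the following *registers*:

- $a_i,b_i\in\mathbb F_2$ for each variable $i$;
- $r_j\in\mathbb F_8\setminus\{0\}$ and $\mu_j,\mu'_j\in\mathbb F_8$ for each clause $j$.

Each clause has three *checks*:

$$
\mu_j=r_j(a_{[j]}+f_j),\qquad \mu'_j=r_j\,b_{[j]},\qquad \mu_j\ne\mu_j'.
$$

They involve five, five and two registers. A *view* of a check is an assignment to its registers that satisfies it. Every check has exactly $56$ views.

Draw a check $e$ uniformly, and then a register $v$ of $e$ uniformly. This defines a game. One player receives $e$ and answers with a view. The other receives $v$ and answers with a value. They win if their answers agree on $v$.

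**Lemma 8.**

*(i) A uniform view of a check gives each of its registers a uniform value.*

*(ii) For a YES formula, there is a random assignment to all registers that satisfies every check and has the following property. Views of checks taken from pairwise variable-disjoint clauses, one check per clause, are independent and uniform.*

*(iii) For a NO formula, fix one view for each check. Draw $v$ as above, and draw $e_1,e_2$ independently from the law of $e$ given $v$. Their views disagree on $v$ with probability at least $\delta=\delta_0/(15d^2)$. The game has value at most $1-\delta/2$.*

*Proof.* (i) Views of the first check are parametrized freely by $(a_{[j]},r_j)$, and multiplication by $r_j$ is a bijection of $\mathbb F_8$. The second check is the same. Views of the third are the ordered pairs of distinct elements.

(ii) Let $\chi$ be a satisfying assignment. Choose all $a_i$ and $r_j$ independently and uniformly, put $b=a+\chi$, and define $\mu_j,\mu_j'$ by the first two checks. Then

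$$
\mu_j+\mu'_j=r_j(\chi_{[j]}+f_j)\ne0,\tag{9}
$$

so the third check holds.

Each of the three views of clause $j$ is a bijective function of $(a_{[j]},r_j)$. For the third view, (9) determines $r_j$, and then $\mu_j$ determines $a_{[j]}$. The pairs $(a_{[j]},r_j)$ are uniform, and they are independent across variable-disjoint clauses.

(iii) Call a register *disputed* if two of the chosen views give it different values. Put $\chi_i=a_i+b_i$ when neither register is disputed, and choose $\chi_i$ arbitrarily otherwise. If none of the nine registers of clause $j$ is disputed, its checks imply (9), so $\chi$ satisfies that clause. A register belongs to at most $d$ clauses. Hence at least $\delta_0N/d$ registers are disputed.

Every incident pair has $\Pr(e,v)\ge1/(15N)$. It also has $\Pr(e|v)\ge1/d$, since this conditional probability is $1/2$, $2/7$, $5/7$, or the reciprocal of a variable's number of occurrences. Each disputed register therefore contributes at least $1/(15Nd)$ to the probability of disagreement. This gives the bound $\delta$.

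Finally, if a strategy loses with probability $\gamma$, its views disagree with probability at most $2\gamma$. ∎

### B.2 Proof of Lemma 6

Apply the PCP theorem and repeat the game $\ell$ times. The constants $\ell$ and $h$ are chosen below.

In this subsection, $e$ and $v$ denote $\ell$-tuples. The question $e$ is uniform on $k=(3N)^\ell$ values and has $56^\ell$ views. Let $\Sigma_v$ be the answer set of $v$, and let $\omega|_v$ be the value that a view $\omega$ gives to $v$.

*The table.* A sensitive class is a tuple $s=(v,e_1,\dots,e_h,\psi)$. Under $w$:

- $v$ has its law in the repeated game;
- the $e_j$ are independent draws of $e$ given $v$;
- $\psi:\Sigma_v\to[h]$ is a uniformly random function, independent of the $e_j$ given $v$.

A target class is a pair $(e,\omega)$, where $\omega$ is a view of $e$. Put

$$
R_{(e,\omega)}=\{s:\ e_j=e\text{ and }\psi(\omega|_v)=j\text{ for some }j\},\qquad
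P_s(e,\omega)=56^{-\ell}\,\mathbf 1\{s\in R_{(e,\omega)}\}.
$$

At most one $j$ can meet the condition. Lemma 8(i) therefore gives

$$
\sum_{e,\omega}P_s(e,\omega)=\sum_j\frac{|\psi^{-1}(j)|}{|\Sigma_v|}=1 .
$$

Likewise,

$$
w(R_{(e,\omega)})=\sum_v\Pr(v)\sum_{j=1}^h\frac{\Pr(e|v)}h=\frac1k .
$$

In each coordinate, $\Pr(v)$ is a multiple of $1/(30N)$. All other probabilities involved have denominators bounded in terms of $d,h,\ell$. So all entries of the table are multiples of $1/n$ for some $n=O(N^\ell)$, and the table is realized by a sample of polynomial size.

*YES case.* Let $z$ consist of $\ell$ independent copies of the assignment in Lemma 8(ii), drawn independently of $s$. Put $j=\psi(z|_v)$ and $y=(e_j,z|_{e_j})$.

Then $y=(e,\omega)$ exactly when $s\in R_{(e,\omega)}$ and $z|_e=\omega$. The latter event has probability $56^{-\ell}$, so $(s,y)$ has the prescribed table. The law of $z$ given $(s,y)$ is thus an encoder independent of $s$. Given $z$, each of the $k$ classes $(e,z|_e)$ has probability $1/k$.

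*NO case.* Let $\theta=|C|/k$ and $\theta_0=\ln(1/\eta)$. The claim is trivial if $\theta>\theta_0$, so assume $\theta\le\theta_0$. Put $C_e=\{\omega:(e,\omega)\in C\}$. Each $e_j$ is uniform, so $\mathbb E|C_{e_j}|=\theta$.

Say that a *clash* occurs if the sets $\{\omega|_v:\omega\in C_{e_j}\}$, $j\in[h]$, are not pairwise disjoint. Without a clash, the probability over $\psi$ that $s$ lies in no $R_c$ with $c\in C$ is at least $(1-1/h)^{\sum_j|C_{e_j}|}$. By Jensen's inequality,

$$
1-w\Big(\bigcup_{c\in C}R_c\Big)\ge(1-1/h)^{h\theta}-\Pr(\text{clash}).\tag{10}
$$

Choose $h$ so that $(1-1/h)^{h\theta}\ge e^{-\theta}-\eta/2$ for all $\theta\in[0,\theta_0]$.

Put $M=4h\theta_0/\eta$. By Markov's inequality, the probability that some $|C_{e_j}|$ exceeds $M$ is at most $\eta/4$.

Now consider the following strategy in the repeated game. The first player answers with a uniform element of $C_e$. The second draws $e'$ given $v$ and answers with the value of a uniform element of $C_{e'}$. A player whose list is empty answers arbitrarily. Whenever the two lists clash and both have size at most $M$, the players win with probability at least $M^{-2}$.

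Writing $\mathrm{val}$ for the value of the repeated game, a union bound over pairs gives

$$
\Pr(\text{clash})\le\eta/4+h^2M^2\,\mathrm{val}.
$$

By Lemma 8(iii) and parallel repetition, a constant $\ell$ makes the last term at most $\eta/4$. Substituting in (10) proves the claim. ∎

### B.3 Proof of Theorem 5

Use the tables of Lemma 6. In the YES case, $\inf F\le H^\perp\le\ln k$.

Consider the NO case, and put $\beta=1/\Lambda\in(0,1)$. Fix a value of the code of any encoder. Let $\pi$ be the posterior of $y$, and define

$$
\pi^*(s)=\max\{\pi_c:s\in R_c\}.
$$

Almost surely $s\in R_y$, so $\pi_y\le\pi^*(s)$. Applying (1) to the function $(\pi^*)^\beta$ gives

$$
\begin{aligned}
H(\pi)+\Lambda\,\mathrm{KL}(P_{s|z}\|w)&\ge\mathbb E[-\ln\pi^*(s)\,|\,z]+\Lambda\,\mathrm{KL}(P_{s|z}\|w)\\
&\ge\ln k-\Lambda\ln\mathbb E_w\big[(k\pi^*)^\beta\big].
\end{aligned}\tag{11}
$$

The left side averages to $F(z)$. It remains to bound the last expectation for every probability vector $\pi$.

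Let $f(\theta)=|\{c:k\pi_c>\theta\}|/k$. This function is nonincreasing and has integral one on $(0,\infty)$. The union bound and Lemma 6(ii) give

$$
w\{k\pi^*>\theta\}\le\min\{f(\theta),\ 1-e^{-f(\theta)}+\eta\}.
$$

Integrate against $\beta\theta^{\beta-1}d\theta$. For $\theta>1/\eta$ use the first bound, which contributes at most $\eta^{1-\beta}$. For $\theta\le1/\eta$ use the second, whose term $\eta$ contributes $\eta^{1-\beta}$. Thus

$$
\mathbb E_w\big[(k\pi^*)^\beta\big]\le\int_0^\infty\beta\theta^{\beta-1}\big(1-e^{-f(\theta)}\big)d\theta+2\eta^{1-\beta}.
$$

Let $g(t)$ be the length of the interval $\{\theta>0:f(\theta)>t\}$. Then $\int_0^\infty g=1$. By Fubini's theorem and Hölder's inequality, the integral above is

$$
\int_0^\infty e^{-t}g(t)^\beta dt\le\Big(\int_0^\infty e^{-t/(1-\beta)}dt\Big)^{1-\beta}=(1-\beta)^{1-\beta}.
$$

Substituting in (11), every encoder satisfies

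$$
F(z)\ge\ln k-\Lambda\ln\big[(1-\beta)^{1-\beta}+2\eta^{1-\beta}\big].\tag{12}
$$

As $\eta\to0$, the excess over $\ln k$ tends to $(\Lambda-1)\ln\frac\Lambda{\Lambda-1}$.

Put $L_0=(1-\lambda)\ln k-\lambda H(s)$. For a small enough constant $\eta$, we have $L^*_\lambda\le L_0$ in the YES case and $L^*_\lambda\ge L_0+\Delta(\lambda)-\varepsilon/2$ in the NO case. An interval of length $\Delta(\lambda)-\varepsilon$ containing $L^*_\lambda$ decides between them.

For the second claim, $H^\perp\ge\inf F$ for every $\Lambda$, and $(\Lambda-1)\ln\frac\Lambda{\Lambda-1}\to1$ as $\Lambda\to\infty$. Choose $\Lambda$ large and then $\eta$ small. By (12), $H^\perp\ge\ln k+1-\varepsilon/2$ in the NO case, whereas $H^\perp\le\ln k$ in the YES case. ∎

### B.4 Proof of Theorem 7

Parallel repetition would enlarge the formula too much here. We group the checks into blocks instead.

*Blocks.* Fix an integer $K\ge6d$ and assume $N\ge K$. Place the clauses greedily into $K$ groups of capacity $g=\lceil2N/K\rceil$, keeping the clauses in each group variable-disjoint. This is always possible: at most $K/2$ groups are full, and at most $3(d-1)<K/2$ contain a conflicting clause.

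Fill every group to capacity with clauses on fresh variables. The padded formula has $Kg\le3N$ clauses, so Lemma 8 applies with $\delta'=\delta/3$ in place of $\delta$.

A *block* consists of the first checks of one group, or its second checks, or its third checks. There are $k=3K$ blocks. Each has $g$ checks, no two of which share a register.

*The table.* With probability $1/2$, the sensitive class is a uniform block. Otherwise it is a tuple $(v,e_1,e_2,\psi)$ drawn as in B.2, with $\ell=1$ and $h=2$.

A target class is a pair $c=(\mathcal B,\omega)$, where $\omega$ assigns a view $\omega_e$ to every check $e$ of the block $\mathcal B$. Put

$$
R_c=\{\mathcal B\}\cup\bigcup_{e\in\mathcal B}R_{(e,\omega_e)},\qquad P_s(c)=56^{-g}\,\mathbf 1\{s\in R_c\}.
$$

The union is disjoint. The computations of B.2 show that each $P_s$ sums to one and that

$$
w(R_c)=\frac1{2k}+\frac g{6Kg}=\frac1k .
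$$

The table is realized by $n=O(KN\,56^{3N/K})$ samples. For one-hot labels, $J_y=1-\mathbb E\|\pi\|^2$, where $\pi$ is the posterior of $y$. Also, $J_s=\mathrm{Var}(s)$ exactly when $z$ is independent of $s$.

*YES case.* Let $z$ be the assignment of Lemma 8(ii), drawn independently of $s$. Let $\mathcal B$ be $s$ if $s$ is a block, and otherwise the block containing $e_{\psi(z|_v)}$. Put $y=(\mathcal B,z|_{\mathcal B})$.

The views within a block are independent and uniform, so $(s,y)$ has the prescribed table. Given $z$, the target is uniform on $k$ classes. Hence $J^\perp\le1-1/k$.

*NO case.* Consider any law of $(s,y)$ whose $s$-marginal is $w$ and under which $s\in R_y$. Let $\pi$ be its $y$-marginal. Then

$$
\pi(C)\le w\Big(\bigcup_{c\in C}R_c\Big)\quad\text{for every }C.
$$

In particular, $k\pi_c\le1$. Put

$$
\gamma=1-k\|\pi\|^2=\sum_c\pi_c(1-k\pi_c),\qquad C=\{c:k\pi_c>3/4\}.
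$$

All terms of the sum are nonnegative, so $\pi(C)\ge1-4\gamma$.

The sets of two classes from one block share the element $\mathcal B$, so their union has mass at most $3/(2k)$. Thus $C$ contains at most one class per block. Extend it to exactly one class per block, which selects one view for every check.

If the views of $e_1$ and $e_2$ disagree on $v$, the tuple $(v,e_1,e_2,\psi)$ is uncovered with probability $1/4$ over $\psi$. By Lemma 8(iii), the uncovered mass is at least $\delta'/8$. It is also at most $4\gamma$. Therefore

$$
1-\|\pi\|^2\ge J_0:=1-\frac1k+\frac{\delta'}{32k}.\tag{13}
$$

This applies to almost every posterior of an encoder independent of $s$, so $J^\perp\ge J_0$.

*Proof of (a).* For small $\varepsilon$, take $K=\lfloor\delta'/(300\varepsilon)\rfloor$. The gap $\delta'/(32k)$ then exceeds $3\varepsilon$, so an estimate of $J^\perp$ to within $\varepsilon$ decides the formula.

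Since $K\varepsilon\ge\delta'/600$, a running time of $O(n^{c_1/\varepsilon})$ is at most

$$
\mathrm{poly}(N)\cdot56^{1800c_1N/\delta'}.
$$

The table is built in time polynomial in $n$, which obeys the same bound when $\varepsilon$ is small. For a sufficiently small constant $c_1$, this contradicts Gap-ETH.

*Proof of (b).* Multiply the one-hot vector $s$ by an integer $\rho$ with $\rho^2\ge n/(\lambda\varepsilon)$. For any encoder, let $\zeta=\mathbb E\|P_{s|z}-w\|_2^2$. Then $J_s=\mathrm{Var}(s)-\rho^2\zeta$.

In the NO case, replace the $s$-marginal of each posterior by $w$. Keep the conditional law of $y$ given $s$, using $P_s$ where it is undefined. This moves $\pi$ in $\ell_1$ by at most

$$
\|P_{s|z}-w\|_1\le\sqrt n\,\|P_{s|z}-w\|_2,
$$

and it moves $\|\pi\|^2$ by at most twice that amount. By (13), $J_y\ge J_0-2\sqrt{n\zeta}$. Minimizing over $\zeta\ge0$ gives

$$
L_\lambda+\lambda\mathrm{Var}(s)\ge(1-\lambda)\big(J_0-2\sqrt{n\zeta}\big)+\lambda\rho^2\zeta\ge(1-\lambda)(J_0-\varepsilon).
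$$

In the YES case, $L_\lambda^*+\lambda\mathrm{Var}(s)\le(1-\lambda)(1-1/k)$. The two cases differ by more than $2(1-\lambda)\varepsilon$.

Comparison with the constant encoder gives

$$
L_\lambda^*-L^{\rm lin}_\lambda\le\tfrac1n\|\mathbf U\|_F^2\le(1-\lambda)\mathrm{Var}(y)\le1-\lambda .
$$

The estimate in (b) therefore has error at most $(1-\lambda)\varepsilon$ and decides the formula. The running time is bounded as in (a). ∎
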